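\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example~\ref{ex:shed} (continued)}
\newtheorem{remark}{Remark}

\newcommand{\pref}{\mathsf{pref}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\ca}{\mathsf{ca}}
\newcommand{\pca}{\mathsf{pca}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\PTIME}{\textnormal{\textsc{PTime}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}
\newcommand{\coNP}{\textnormal{\textsc{coNP}}}

\title{Short Proofs on Nash Equilibria in\\ Contribution Games with Resource Contention}
\author{Claude}
\date{Autonomous unpublished manuscript}

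\begin{document}
\maketitle

\begin{abstract}
The players of a resource contribution game put resources into a pool, from which each hopes to draw a bundle. Troquard showed that verifying a pure Nash equilibrium is \coNP-complete for publicly or privately contention-averse players, and takes polynomial time for contention-tolerant ones. He also showed that when the endowments consist of atomic resources, verification takes polynomial time in all three cases, and that in the publicly contention-averse case an equilibrium then exists and can be found in polynomial time.

We give short, self-contained proofs of these results. Hardness follows from one direct reduction from Set Cover. It uses only two players, which settles a case left open by Troquard. Verification and existence for atomic endowments both follow from one lemma: above any stock of resources there is a least stock that a given player finds good.
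\end{abstract}

\section{Introduction}

People who pool their supplies can run into a familiar difficulty: there is enough for any one of them, but not for all of them together. Troquard~\cite{Tr24} calls this \emph{resource contention}, and studies it in \emph{resource contribution games} (RCGs). Each player decides which part of an endowment to give to the pool. A player wants, first, a pool that is good for them and, second, to give as little as possible.

\begin{example}\label{ex:shed}
Three neighbours stock a shared shed. Ada needs a plank, and has one. Ben needs a plank and a brick, and has one plank and two bricks. Cleo needs a brick, and has nothing. Each will claim what they need if all of it is in the shed, and none of them wants a dispute. Who should bring what?
\end{example}

\paragraph{Verification and existence.}
A player may ignore contention, object to all of it, or object only to contention over the resources in their own goal. These attitudes are called contention-tolerant, public contention-averse and private contention-averse. The main result of~\cite{Tr24} has three parts.
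\begin{enumerate}
\item Verifying a pure Nash equilibrium is \coNP-complete under either contention-averse attitude, and in \PTIME{} under contention-tolerance (Theorems~\ref{thm:hard} and~\ref{thm:tolerant}).
\item If the endowments consist of atomic resources, verification is in \PTIME{} under all three attitudes (Theorem~\ref{thm:verify}).
\item If the endowments consist of atomic resources and the players are public contention-averse, a pure Nash equilibrium exists and can be found in polynomial time (Theorem~\ref{thm:exist}).
\end{enumerate}
We prove all three parts. We also prove the one remaining theorem of that paper (Theorem~\ref{thm:tolerant-exist}), so that our theorems are numbered as they are there. The only result that these five proofs import is the \NP-completeness of Set Cover.

\paragraph{What becomes simpler.}
The hardness proof in~\cite{Tr24} goes from 3-SAT to an auxiliary deviation problem, using three extra players per variable, and then from that problem to verification. We reduce directly from Set Cover. One player picks the sets, and a second player raises a competing claim as soon as too many are picked.

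For atomic endowments, \cite{Tr24} introduces contenders, contended resources, deficits and minimal profitable deviations, and analyses two algorithms case by case. We write ``good for player $i$'' as one inequality $g(x)\le x$ with $g$ monotone. The least solution gives the player's unique best response, whatever the current profile, and this settles verification. Existence follows from the same least solution once we observe that, in the best-response dynamics from the empty profile, each player who moves pays at least for their own goal.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:general} treats arbitrary endowments, and Section~\ref{sec:atomic} atomic ones. Section~\ref{sec:variant} adds a hardness result for goals of bounded size, on which nothing else depends. Section~\ref{sec:concl} says which ideas come from earlier work.

\section{Preliminaries}\label{sec:prelim}

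The model is that of~\cite{Tr24}, written with vectors.

\subsection{Bundles, bags, and games}

Let $\Res$ be a finite set of atomic resource types. A \emph{bundle} is a vector in $\mathbb{N}^{\Res}$. We identify a type with its unit vector and a set of types with its $0/1$ vector. The order $\le$ and the maximum $\vee$ are taken coordinatewise. The vector $x_{\mid y}$ agrees with $x$ on the types that occur in $y$ and is zero elsewhere. A \emph{bag} is a finite multiset of bundles. We write $\subset$ for strict inclusion. In inputs, bundles and bags are given by listing their elements.

\begin{definition}
An \emph{RCG} consists of a set of players $N=\{1,\dots,n\}$ and, for each $i\in N$, a bundle $\gamma_i$ (the \emph{goal}) and a bag $\epsilon_i$ (the \emph{endowment}). A \emph{choice} of player $i$ is a bag $P_i\subseteq\epsilon_i$. A \emph{profile} $P$ specifies a choice for each player. Its \emph{outcome} $\out(P)\in\mathbb{N}^{\Res}$ is the sum of all the bundles chosen.
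\end{definition}

\subsection{Resource contention and preferences}

For $x\in\mathbb{N}^{\Res}$, the set of \emph{potentially satisfied} players and their total \emph{demand} are
\[
\sat(x)=\{j\in N\mid \gamma_j\le x\},\qquad d(x)=\sum_{j\in\sat(x)}\gamma_j .
\]
The vector $x$ is \emph{contentious} if $d(x)\not\le x$. The next fact is immediate.

\begin{fact}\label{fact:mono}
If $x\le x'$, then $\sat(x)\subseteq\sat(x')$ and $d(x)\le d(x')$.
\end{fact}

\begin{definition}
A vector $x$ is \emph{good} for player $i$
\begin{itemize}
\item under contention-tolerant preferences ($\ct$), if $\gamma_i\le x$;
\item under public contention-averse preferences ($\ca$), if $\gamma_i\le x$ and $d(x)\le x$;
\item under private contention-averse preferences ($\pca$), if $\gamma_i\le x$ and $d(x)_{\mid\gamma_i}\le x$.
\end{itemize}
A profile is good for $i$ if its outcome is.
\end{definition}

\begin{definition}
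Player $i$ \emph{strictly prefers} a profile $Q$ to a profile $P$ in two cases: $Q$ is good for $i$ and $P$ is not; or both or neither are good for $i$, and $Q_i\subset P_i$.
\end{definition}

This relation is asymmetric. It can be tested in polynomial time, by adding and comparing vectors and comparing two bags.

\section{Nash equilibria and complexity}\label{sec:general}

A \emph{profitable deviation} of player $i$ from $P$ is a choice whose substitution for $P_i$ gives a profile that $i$ strictly prefers to $P$. A profile from which nobody has one is a (pure) \emph{Nash equilibrium}. For $\pref\in\{\ct,\ca,\pca\}$, the problem $\NE^\pref$ asks whether a given profile of a given RCG is a Nash equilibrium. The problem $\exists\NE^\pref$ asks whether a given RCG has a Nash equilibrium.

We reduce from the following problem, which is \NP-complete~\cite{Karp72}.

\medskip
\noindent\begin{minipage}{\linewidth}
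\hrule\smallskip
\textsf{SET COVER}
\smallskip\hrule
\begin{description}
\item[(in)] Finite sets $S_1,\dots,S_m$ with union $U$, and an integer $k$ with $1\le k\le m$.
\item[(out)] Can $U$ be covered with at most $k$ of these sets?
\end{description}
\hrule
\end{minipage}

\subsection{Public and private contention-aversity}

\begin{theorem}\label{thm:hard}
Both $\NE^\ca$ and $\NE^\pca$ are \coNP-complete. They remain so for two-player games and the empty profile.
\end{theorem}

\begin{proof}
A profitable deviation certifies that a profile is not an equilibrium, so both problems are in \coNP. Given an instance of Set Cover, take as resource types the elements of $U$ and two new types $z$ and $t$, and let
\[
\begin{aligned}
\gamma_1&=z+U, &\qquad \epsilon_1&=\{z,\ S_1+t,\ \dots,\ S_m+t\},\\
\gamma_2&=z+(k+1)t, & \epsilon_2&=\emptyset .
\end{aligned}
\]
The game contains one unit of $z$, and both goals require it. So under either kind of preferences, a profile is good for player~1 iff it potentially satisfies player~1 and not player~2. This happens iff player~1 contributes $z$ together with at most $k$ bundles $S_j+t$ whose sets cover $U$.

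The profile $(\emptyset,\emptyset)$ is not good for player~1, who cannot contribute less, and player~2 has no other choice. Hence it is an equilibrium iff no profile is good for player~1, that is, iff there is no cover with at most $k$ sets.
\end{proof}

\subsection{Contention-tolerance}

The argument for the next theorem is Troquard's~\cite{Tr20,Tr24}. We include it for completeness.

\begin{theorem}\label{thm:tolerant}
$\NE^\ct$ can be decided in polynomial time.
\end{theorem}

\begin{proof}
Under $\ct$, adding resources keeps a good profile good. Suppose that $C$ is a profitable deviation of $i$ from $P$. If $C$ turns a profile that is not good for $i$ into a good one, then so does $\epsilon_i$. Otherwise $C\subset P_i$, and the choices between $C$ and $P_i$ either all give good profiles or all fail to, so withdrawing some single bundle from $P_i$ is profitable. It therefore suffices to test, for each player $i$, the choice $\epsilon_i$ and each withdrawal of a single bundle.
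\end{proof}

A lone player never meets contention, so this algorithm also handles one-player games under $\ca$ and $\pca$, as noted in~\cite{Tr24}. The number of players in Theorem~\ref{thm:hard} is thus optimal unless $\PTIME=\NP$.

\begin{theorem}\label{thm:tolerant-exist}
$\exists\NE^\ct$ is \NP-complete, and remains so for three-player games.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:tolerant} gives membership. Given an instance of Set Cover, let $\gamma_1=U$ and $\epsilon_1=\{S_1+t,\dots,S_m+t\}$, and let
\[
\gamma_2=z+(k+1)t,\qquad \gamma_3=2z+(k+1)t,\qquad \epsilon_2=\epsilon_3=\{z\}.
\]
Whatever the others do, player~1 has no profitable deviation iff the chosen sets form an inclusion-minimal cover. If this cover has at most $k$ sets, players~2 and~3 cannot be potentially satisfied, and letting both choose $\emptyset$ gives an equilibrium. If it has more, player~2 strictly prefers to do the opposite of player~3, who strictly prefers to do the same as player~2, so one of them has a profitable deviation. Every cover contains a minimal one, so an equilibrium exists iff some cover has at most $k$ sets.
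\end{proof}

\section{RCGs with atomic endowments}\label{sec:atomic}

Following~\cite{Tr24}, we call an RCG an \emph{RCGBAR} if every bundle in every endowment is a single atomic resource. A bag of such bundles is determined by its sum, so we treat endowments and choices as vectors. The choices of player $i$ are then all the integer vectors $c$ with $0\le c\le\epsilon_i$, and inclusion of choices is $\le$.

Write $d_i(x)=d(x)$ under $\ca$, and $d_i(x)=d(x)_{\mid\gamma_i}$ under $\pca$.

\begin{lemma}\label{lem:least}
Let $\pref\in\{\ca,\pca\}$, $i\in N$ and $y\in\mathbb{N}^{\Res}$. Among the vectors $x\ge y$ that are good for $i$ there is a least one, $\ell_i(y)$. It can be computed in polynomial time, and
\begin{equation}\label{eq:fix}
\ell_i(y)=y\vee d_i(\ell_i(y)).
\end{equation}
\end{lemma}

\begin{proof}
Let $g(x)=y\vee\gamma_i\vee d_i(x)$. The vectors in question are exactly the solutions of $g(x)\le x$. By Fact~\ref{fact:mono}, $g$ is monotone. So by induction the sequence $0,g(0),g(g(0)),\dots$ is non-decreasing and stays below every solution. The value $g(x)$ depends only on $\sat(x)$, which can grow at most $n$ times. Within $n+1$ steps the sequence therefore reaches a fixed point $x=g(x)$, and this is the least solution. Since $i\in\sat(x)$, we have $\gamma_i\le d_i(x)$, which gives~\eqref{eq:fix}.
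\end{proof}

\begin{theorem}\label{thm:verify}
For each $\pref\in\{\ct,\ca,\pca\}$, the restriction of $\NE^\pref$ to RCGBARs can be decided in polynomial time.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:tolerant} covers $\ct$. In the other cases, fix a profile $P$ and a player $i$. Let $y=\out(P)-P_i$ be what the others contribute, and let $c=\ell_i(y)-y$. Every choice of $i$ that makes the profile good for $i$ is at least $c$. If $c\le\epsilon_i$, then $c$ is itself such a choice, so $i$ strictly prefers $c$ to every other choice. If $c\not\le\epsilon_i$, there is no such choice, so $i$ strictly prefers $0$ to every other choice. Each player thus has a unique best response, computable in polynomial time, and $P$ is an equilibrium iff everybody plays it.
\end{proof}

\begin{theorem}\label{thm:exist}
Under public contention-averse preferences, every RCGBAR has a Nash equilibrium, and one can be computed in polynomial time.
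\end{theorem}

\begin{proof}
Start from the empty profile, with outcome $x_0=0$. At step $k$, pick any player $i_k\notin\sat(x_{k-1})$ with $\ell_{i_k}(x_{k-1})-x_{k-1}\le\epsilon_{i_k}$, and stop if there is none. This player \emph{moves} by contributing that difference, and the outcome becomes $x_k=\ell_{i_k}(x_{k-1})$. Outcomes only grow, so a player who has moved stays potentially satisfied and never moves again. The process thus stops after $r\le n$ moves, in polynomial time, at a profile $P$ with outcome $x_r$.

We first show that every mover pays for their own goal. We have $x_k=d(x_k)$ for all $k$. This is clear for $k=0$, and inductively~\eqref{eq:fix} and Fact~\ref{fact:mono} give
\[
x_k=x_{k-1}\vee d(x_k)=d(x_{k-1})\vee d(x_k)=d(x_k).
\]
Since $i_k\in\sat(x_k)\setminus\sat(x_{k-1})$, it follows that
\begin{equation}\label{eq:own}
P_{i_k}=d(x_k)-d(x_{k-1})\ge\gamma_{i_k}.
\end{equation}

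Now consider a player $i$. If $i\notin\sat(x_r)$, then $P_i=0$ and, because the process has stopped, no choice of $i$ gives a profile that is good for $i$. So $i$ has no profitable deviation.

If $i\in\sat(x_r)$, then $P$ is good for $i$, because $d(x_r)=x_r$. A profitable deviation must then withdraw resources and leave an outcome $u$ that is still good for $i$. In particular $d(u)\le u$. Each mover $j\ne i$ has $\gamma_j\le P_j\le u$ by~\eqref{eq:own}, so $u$ is good for \emph{every} mover. Hence $u\ge x_{k-1}$ implies $u\ge\ell_{i_k}(x_{k-1})=x_k$. Starting from $u\ge x_0$ we get $u\ge x_r$, although resources were withdrawn. This contradiction shows that $P$ is an equilibrium.
\end{proof}

The last paragraph of the proof applies after any number of moves: potentially satisfied players never wish to deviate. So the process is exactly the best-response dynamics from the empty profile, with the players taken in any order, and in it each player moves at most once.

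\begin{examplecont}
Write $p$ for a plank and $b$ for a brick, and take $\pref=\ca$. At first only Ada can move, and $x_1=p$. Ben's goal $p+b$ potentially satisfies everybody, which raises the demand to $2p+2b$. So $\ell_{\mathrm{Ben}}(p)=2p+2b$, and Ben contributes $p+2b$. The profile $(p,\ p+2b,\ 0)$ is a Nash equilibrium.
\end{examplecont}

\begin{remark}
The proof of Theorem~5 in~\cite{Tr24} infers that nobody withdraws resources from three invariants: there is no contention, the outcome equals the demand, and only potentially satisfied players contribute. These alone do not suffice. With $\gamma_1=A$, $\gamma_2=B$, $\epsilon_1=A+B$ and $\epsilon_2=0$, the profile $(A+B,0)$ has all three properties, yet player~1 gains by withdrawing $B$. The dynamics never reaches this profile. Inequality~\eqref{eq:own} and the last paragraph of our proof supply the missing step.
\end{remark}

\section{RCGs with bounded-sized goals}\label{sec:variant}

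Troquard points out that his \coNP-hardness proof covers neither a bounded number of players nor goals of bounded size. Theorem~\ref{thm:hard} settles the first case. A similar reduction, with an unbounded number of players, settles the second.

\begin{proposition}\label{prop:small}
$\NE^\ca$ and $\NE^\pca$ remain \coNP-complete when every goal consists of at most three atomic resources.
\end{proposition}

\begin{proof}
Given a graph $(V,E)$ and $1\le k\le|V|$, it is \NP-complete to decide whether there is an independent set of size at least $k$ (this is the clique problem of~\cite{Karp72} in the complement graph). Take $\Res=V\cup\{z\}$ with $z$ new. Let $k$ players, including player~1, have the goal $z$. For each edge $vw$, let $|V|$ further players have the goal $v+w+z$. Player~1 owns $\{v+z\mid v\in V\}$, and the others own nothing.

Suppose that player~1 contributes the bundles of a non-empty set $W\subseteq V$, and so $|W|$ units of $z$. If $W$ contains an edge, the demand for $z$ exceeds $|V|$. Otherwise the whole demand is $kz$. Under either kind of preferences, the profile is thus good for player~1 iff $W$ is independent and $|W|\ge k$. The empty profile is not good for player~1, so it is an equilibrium iff there is no such $W$.
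\end{proof}

\section{Conclusions}\label{sec:concl}

Table~\ref{tab:summary} collects the results on verification. The proofs also explain the difference between its two columns. The least good vector of Lemma~\ref{lem:least} exists in every RCG. A player with atomic resources who can afford any good outcome can reach the least one exactly. A player with bundles may be forced to overshoot it, and overshooting without attracting a new claimant is as hard as Set Cover.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\pref$ & RCG & RCGBAR\\
\midrule
$\ct$ & \PTIME{} (Th.~\ref{thm:tolerant}) & \PTIME{} (Th.~\ref{thm:tolerant})\\
$\ca$, $\pca$ & \coNP-complete, even with two players (Th.~\ref{thm:hard}) & \PTIME{} (Th.~\ref{thm:verify})\\
\bottomrule
\end{tabular}
\caption{Verifying a pure Nash equilibrium.}\label{tab:summary}
\end{table}

\paragraph{Related work.}
The model and Theorems~\ref{thm:hard}--\ref{thm:exist}, apart from the bounds on the number of players, are due to Troquard~\cite{Tr24}, who builds on his individual resource games~\cite{Tr16,Tr20}. We know of no other earlier proofs of the contention-averse results.

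Several of his ideas are kept here. His \coNP-hardness proof already has one active player whose choices are policed by players with empty endowments. The pair of players who chase each other in Theorem~\ref{thm:tolerant-exist} is his gadget, which he uses once per variable and we use once. His Algorithm~1 performs essentially the iteration of Lemma~\ref{lem:least} for a player who contributes nothing, and the proof of his Lemma~3 shows that its output lies below every profitable deviation. The dynamics in Theorem~\ref{thm:exist} is also his. Our contributions are the reductions from Set Cover and Independent Set, the description of all best responses in RCGBARs by one monotone inequality, and the equilibrium argument through~\eqref{eq:own}.

The proof of Lemma~\ref{lem:least} is the standard iteration towards the least fixed point of a monotone map, associated with Knaster, Tarski and Kleene; see~\cite{Tarski55,CC79}. Such iterations are familiar from supermodular games~\cite{EPRY19}.

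\paragraph{Open problems and future work.}
We have not addressed the other complexity questions of~\cite{Tr24}. These concern the exact complexity of $\exists\NE^\ca$ and $\exists\NE^\pca$ in general RCGs, and of $\exists\NE^\ct$ and $\exists\NE^\pca$ in RCGBARs. The explicit best responses found in the proof of Theorem~\ref{thm:verify} may help with the last of these.

\end{document}
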